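\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\Mirr}{\mathrm{Mirr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Mirror Descent for Problems with Quasi-Convex Constraints and Unknown Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a quasi-convex functional $f$ under a quasi-convex constraint $g\le0$. The switching Mirror Descent of \cite{SSGT} reaches the accuracy $M_f\eps$ in $f$ and $M_g\eps$ in $g$ after $\lceil R^2/\eps^2\rceil$ steps, where $M_f,M_g$ are the Lipschitz constants and $R$ bounds the distance to a solution. For a convex constraint it does not use $M_g$, while for a quasi-convex one it does. We determine the cost of not knowing $M_g$: the dimension-free Euclidean oracle complexity becomes $(1+o(1))\frac{R^2}{\eps^2}\ln^2\frac{R}{\eps}$. If $M_g$ is known up to a factor $\rho$, the logarithm is replaced by $\rho\,(1-(\eps/R)^{1/\rho})$. The upper bounds are attained by deterministic Mirror Descent methods which work in any norm and need no Slater condition. The lower bounds hold for randomized methods and a linear objective. Matching estimates are also obtained for H\"older-continuous constraints and for an unknown modulus of continuity, where the complexity can grow to $\Theta(R^4/\eps^4)$.
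\end{abstract}

\section{Introduction}

Subgradient schemes that switch between the objective and a violated constraint are a standard tool for large non-smooth problems. They go back to Polyak \cite{Polyak}, and their Mirror Descent versions were developed in \cite{NY,Bayandina}.

Stonyakin, Stepanov, Gasnikov and Titov \cite{SSGT} studied a scheme of this kind whose number of steps does not depend on the size of the subgradients of the constraint. After $\lceil R^2/\eps^2\rceil$ normalized steps it returns a point $\hat x$ with
\begin{equation}\label{goal}
f(\hat x)-f(x_*)\le M_f\eps,\qquad g(\hat x)\le M_g\eps .
\end{equation}
For convex $g$ a step is declared productive when $g(x^k)\le\eps\|\nabla g(x^k)\|_*$, so neither Lipschitz constant is needed. The objective may even be quasi-convex. However, when the constraint is quasi-convex, the test is changed to $g(x^k)\le M_g\eps$ (see the Conclusion of the arXiv version of \cite{SSGT}), and $M_g$ becomes an input. If it is known only up to a factor $\rho$, the guarantee \eqref{goal} costs $\rho^2R^2/\eps^2$ steps. This raises a question: \emph{can \eqref{goal} be guaranteed for a quasi-convex constraint in a fixed number of steps without knowing $M_g$, and how many steps are needed?}

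Later papers on quasi-convex switching schemes deal with adaptive stopping rules, sharp minima and Polyak-type steps \cite{Ablaev,Puchinin}, and with strong quasi-convexity \cite{KL}. Nesterov's switching methods \cite{Nesterov23} adapt to the smoothness of the constraints, which are assumed convex. The constraints are convex in \cite{Alkousa} too. Subgradient projection steps for quasi-convex inequalities \cite{CS,HLYY} are built from the H\"older constants. Lower bounds for unknown parameters were proved in \cite{CH} for stochastic convex problems, where they are caused by noise. We know of no earlier dimension-free upper bound for the question above, and of no lower bound beyond the classical order $R^2/\eps^2$ \cite{NY}.

In this paper we answer the question, including the leading constant. The proposed method evaluates the constraint at an auxiliary point which travels from a nearly feasible point towards the current iterate. Each attempted move either gives a deep cut for the iterate or proves that $g$ has increased only a little, in units of the unknown $M_g$. Separating a point between a feasible point and the iterate is an old device, see the supporting hyperplane method \cite{Veinott} and the in-out method \cite{BN}; the radial method \cite{Renegar} is also related. In those methods the inner point is feasible. Here it leaves the feasible set, and the main task is to control the violation it accumulates.

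The following results are obtained.

- A Mirror Descent method is proposed which guarantees \eqref{goal} without any Lipschitz constant. For $m$ constraints it makes $O\big(\frac{R^2}{\eps^2}L(L+m)\big)$ oracle calls, where $L=\ln\frac R\eps$, and each violation is bounded in terms of the constant of that constraint alone (Corollary \ref{cor:lip}).

- For one constraint with $M_g$ known up to a factor $\rho\in[1,\infty]$, the Euclidean complexity is shown to be
$$
(1+o(1))\,\frac{R^2}{\eps^2}\,\rho^2\left(1-\Big(\frac{\eps}{R}\Big)^{1/\rho}\right)^{2}
$$
uniformly in $\rho$. For $\rho=\infty$ this means $(1+o(1))\frac{R^2}{\eps^2}\ln^2\frac R\eps$ (Theorem \ref{th:main}).

- For a H\"older-continuous constraint with exponent $\nu$ and an unknown constant, the complexity is of order $\frac{R^2}{\eps^2}\ln^{2/\nu}\frac R\eps$. If the modulus of continuity $\omega_g$ is unknown and a feasible point is given, the guarantee $g(\hat x)\le K\omega_g(\eps)$ with a fixed integer $K\ge1$ has complexity of order $(R/\eps)^{2+2/K}$ (Section \ref{sec:smooth} and Theorem \ref{th:lowmod}).

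\section{Problem Statement and Basic Facts on Mirror Descent}

Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$ and the dual norm $\|\cdot\|_*$, and let $Q\subset E$ be closed and convex. We study the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in Q},\qquad g_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
where $f,g_i:E\to\mathbb R$ are continuous and quasi-convex, i.e. have convex sublevel sets. The problem is assumed to have a solution $x_*$. For $m=1$ we write $g=g_1$. Throughout, $t_+=\max\{t,0\}$ and $1/\infty=0$.

For a continuous quasi-convex $\varphi$, denote by $D\varphi(x)$ any vector such that
\begin{equation}\label{normal}
\|D\varphi(x)\|_*=1,\qquad \langle D\varphi(x),y-x\rangle\le0\ \text{ whenever }\varphi(y)<\varphi(x).
\end{equation}
Such a normal exists by the separation theorem. A non-zero gradient, after normalization, is an example. One \emph{oracle call} at $x$ returns $f(x),Df(x)$ and $g_i(x),Dg_i(x)$ for one chosen $i$. Put
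$$
v_\varphi(x,y)=\langle D\varphi(x),x-y\rangle,\qquad
\omega_\varphi(t)=\sup_{\|x-y\|\le t}|\varphi(x)-\varphi(y)| .
$$

Let $d$ be continuously differentiable and $1$-strongly convex on $Q$. Define
$$
V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|x-y\|^2,
$$
$$
\Mirr_x(p)=\arg\min_{y\in Q}\{\langle p,y\rangle+V(x,y)\}.
$$
We are given $x^0\in Q$ and $R$ with $V(x^0,x_*)\le R^2/2$ (in the notation of \cite{SSGT}, $R^2=2\Theta_0^2$). Two known facts will be used. The first is the basic estimate of Mirror Descent (see, e.g., \cite{Bayandina,SSGT}).

\begin{lemma}\label{lem:md}
Let $x,y\in Q$, $\|p\|_*=1$, $h>0$ and $x^+=\Mirr_x(hp)$. Then
$$
V(x^+,y)\le V(x,y)-h\langle p,x-y\rangle+\frac{h^2}2,\qquad \|x^+-x\|\le h .
$$
\end{lemma}

The last inequality follows from strong convexity and the optimality condition $\langle hp+\nabla d(x^+)-\nabla d(x),x-x^+\rangle\ge0$. The second fact is due to Nesterov (\cite{NesterovBook}, Lemma 3.2.1; \cite{Nesterov23}, Lemma 1). We need it for an arbitrary second point.

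\begin{lemma}\label{lem:v}
For all $x,y\in E$,
$$
\varphi(x)\le\max\{\varphi(y'):\|y'-y\|\le v_\varphi(x,y)_+\}\le\varphi(y)+\omega_\varphi\big(v_\varphi(x,y)_+\big).
$$
\end{lemma}

\begin{proof}
Take $e$ with $\|e\|=\langle D\varphi(x),e\rangle=1$. For $t>v_\varphi(x,y)_+$ we have $\langle D\varphi(x),y+te-x\rangle>0$, so $\varphi(y+te)\ge\varphi(x)$ by \eqref{normal}. Now let $t$ decrease to $v_\varphi(x,y)_+$.
\end{proof}

Let $\bar M_i\in(0,\infty]$ be a known upper bound for the Lipschitz constant of $g_i$. The value $\bar M_i=\infty$ is always allowed, even if $g_i$ is not Lipschitz-continuous. Since $g_i(x_*)\le0$, Lemma \ref{lem:v} gives
\begin{equation}\label{cut}
g_i(w)>0\quad\Longrightarrow\quad v_{g_i}(w,x_*)\ge g_i(w)/\bar M_i\ge0 .
\end{equation}

Finally, let us define the complexity. Take $m=1$, the Euclidean norm and $V(x,y)=\frac12\|x-y\|^2$. For $1\le\rho<\infty$ let $N_\rho(\eps)$ be the least $N\ge1$ with the following property. For every dimension, $Q$ and $x^0$ there is a randomized method making at most $N$ calls such that, for every $M_f>0$, every $M_g\in[1,\rho]$ and every problem with $M_f$-Lipschitz $f$, $M_g$-Lipschitz $g$ and $\|x^0-x_*\|\le R$, its output $\hat x\in Q$ satisfies \eqref{goal} with probability at least $2/3$. Any interval with ratio $\rho$ is reduced to $[1,\rho]$ by scaling $g$. In the definition of $N_\infty(\eps)$ all $M_g>0$ are allowed.

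The answer will be expressed through the function
$$
P_\rho(s)=\int_0^s e^{-t/\rho}\,dt=\rho\,(1-e^{-s/\rho}),\qquad P_\infty(s)=s .
$$
It increases in $\rho$ and in $s$, is concave in $s$, and $P_\rho'=1-P_\rho/\rho$.

\section{Mirror Descent Algorithms: A New Switching Strategy}

We begin with the \emph{threshold method} of \cite{SSGT}. Given $h>0$ and a threshold $\tau\ge\omega_g(h)$, it makes the productive step $x^{k+1}=\Mirr_{x^k}(hDf(x^k))$ if $g(x^k)\le\tau$, and the step $x^{k+1}=\Mirr_{x^k}(hDg(x^k))$ otherwise. In the second case $v_g(x^k,x_*)>h$ by Lemma \ref{lem:v}. So, by Lemma \ref{lem:md}, every step decreases $V(x^k,x_*)$ by more than $h^2/2$, unless
\begin{equation}\label{threshold}
v_f(x^k,x_*)\le h,\qquad g(x^k)\le\tau .
\end{equation}
Hence \eqref{threshold} holds at one of the first $\lceil R^2/h^2\rceil$ steps.

Without a bound for $\omega_g$ no threshold is available. Still, each constraint taken alone can be nearly satisfied.

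\begin{lemma}\label{lem:anchor}
For any $r>0$ and any $i$, at most $\lceil R^2/r^2\rceil$ calls suffice to find a point $a_i\in Q$ with $g_i(a_i)\le\omega_{g_i}(r)$ and $\|a_i-x_*\|\le2R$.
\end{lemma}

\begin{proof}
Let $n_0=\lceil R^2/r^2\rceil$, $y^0=x^0$ and $y^{k+1}=\Mirr_{y^k}(rDg_i(y^k))$. Examine $y^0,\dots,y^{n_0-1}$, stopping as soon as $g_i(y^k)\le0$. Let $a_i$ be the examined point with the least value of $g_i$. If all $n_0$ values are positive, summation in Lemma \ref{lem:md} gives $\min_k v_{g_i}(y^k,x_*)\le\frac{R^2}{2rn_0}+\frac r2\le r$, and Lemma \ref{lem:v} gives the first claim. By \eqref{cut}, each step increases $V(y^k,x_*)$ by at most $r^2/2$. Therefore $V(a_i,x_*)\le\frac12R^2+\frac12(n_0-1)r^2\le R^2$.
\end{proof}

We call $a_i$ the \emph{anchor} of the $i$-th constraint. In Algorithm \ref{alg} an auxiliary point $u_i$ starts at $a_i$ and has $K$ moves to come within distance $r$ of the iterate. A productive step is made only when all auxiliary points have arrived. Each iteration uses one oracle call.

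\begin{algorithm}[ht]
\caption{Mirror Descent with auxiliary points}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps,\delta,r,\lambda>0$; integers $K,N\ge1$; $x^0,a_1,\dots,a_m\in Q$; $\bar M_i\in(0,\infty]$
\STATE $I,J\leftarrow\emptyset$; $(u_i,j_i)\leftarrow(a_i,0)$ for all $i$
\FOR{$k=0,\dots,N-1$}
  \STATE $(u_i,j_i)\leftarrow(a_i,0)$ for all $i$ with $j_i=K$ and $\|x^k-u_i\|>r$ // \emph{restart}
  \IF{$\|x^k-u_i\|\le r$ for all $i$}
    \STATE $x^{k+1}=\Mirr_{x^k}(\eps Df(x^k))$, add $k$ to $I$ // \emph{productive step}
    \STATE $(u_i,j_i)\leftarrow(a_i,0)$ for all $i$
  \ELSE
    \STATE choose $i$ with $\|x^k-u_i\|>r$ and put $w=(u_i+\lambda x^k)/(1+\lambda)$
    \IF{$g_i(w)>0$ and $\langle Dg_i(w),x^k-w\rangle+g_i(w)/\bar M_i>\delta$}
      \STATE $x^{k+1}=\Mirr_{x^k}(\delta Dg_i(w))$, add $k$ to $J$ // \emph{non-productive step}
    \ELSE
      \STATE $x^{k+1}=x^k$, $(u_i,j_i)\leftarrow(w,j_i+1)$ // \emph{move of $u_i$}
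    \ENDIF
  \ENDIF
\ENDFOR
\ENSURE $\hat x=\arg\min\{f(x^k):k\in I\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $r\le R$ and $\|a_i-x_*\|\le2R$ for all $i$. Suppose that
$$
\sigma:=K\ln(1+\lambda)-\ln\frac{3R}r>0,\qquad T:=\frac{r\sigma}{(1+\lambda)\delta},
$$
\begin{equation}\label{budget}
N>R^2\max\left\{\frac{1+mK}{\eps^2},\ \frac{1+mK/T}{\delta^2}\right\}+mK .
\end{equation}
Then $I\ne\emptyset$ and $\min_{k\in I}v_f(x^k,x_*)\le\eps$. At all times
\begin{equation}\label{viol1}
g_i(u_i)\le g_i(a_i)_++K\omega_{g_i}(\lambda\delta).
\end{equation}
If $g_i$ is $M_i$-Lipschitz and $\bar M_i\le\rho M_i$, where $\rho\in[1,\infty]$, then also
\begin{equation}\label{viol2}
g_i(u_i)\le g_i(a_i)_++M_i\,\delta\,P_\rho(K\lambda).
\end{equation}
\end{theorem}

\begin{proof}
1) Consider a move of $u_i$ to $w$. If $g_i(w)\le g_i(u_i)_+$, the move does not increase $g_i(u_i)_+$. Otherwise $g_i(w)>0$, so it is the second condition of the test that has failed. Since $w-u_i=\lambda(x^k-w)$, this means
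\begin{equation}\label{move}
v_{g_i}(w,u_i)=\lambda\langle Dg_i(w),x^k-w\rangle\le\lambda\big(\delta-g_i(w)/\bar M_i\big)\le\lambda\delta .
\end{equation}
By Lemma \ref{lem:v}, $g_i(w)\le g_i(u_i)+\omega_{g_i}(\lambda\delta)$. The restart rule keeps $j_i\le K$, and \eqref{viol1} follows.

In the same case $g_i(w)>g_i(u_i)$, so $v_{g_i}(w,u_i)>0$ by Lemma \ref{lem:v}. For Lipschitz $g_i$ that lemma and \eqref{move} now give
$$
(1+\lambda/\rho)\,g_i(w)\le g_i(u_i)_++M_i\lambda\delta .
$$
By concavity, $P_\rho(s+\lambda)-P_\rho(s)\ge\lambda P_\rho'(s+\lambda)$, which is the same as
$$
P_\rho(s)+\lambda\le(1+\lambda/\rho)\,P_\rho(s+\lambda).
$$
Induction on $j_i$ yields $g_i(u_i)_+\le g_i(a_i)_++M_i\delta P_\rho(j_i\lambda)$, and hence \eqref{viol2}.

2) Assume, to get a contradiction, that $v_f(x^k,x_*)>\eps$ for all $k\in I$. This includes the case $I=\emptyset$. For $k\in J$, the test and \eqref{cut} give
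$$
\langle Dg_i(w),x^k-x_*\rangle=\langle Dg_i(w),x^k-w\rangle+v_{g_i}(w,x_*)>\delta .
$$
By Lemma \ref{lem:md}, $V(x^k,x_*)$ decreases by at least $\eps^2/2$ at a productive step and by at least $\delta^2/2$ at a non-productive one. Thus
\begin{equation}\label{count}
|I|\eps^2+|J|\delta^2\le R^2 .
\end{equation}
Also $\|x^k-x_*\|\le R$, and so $\|x^k-a_i\|\le3R$ for all $k$ and $i$.

3) Fix $i$ and divide the run into cycles by the assignments $(u_i,j_i)\leftarrow(a_i,0)$. Take a cycle which ends with a restart. It contains exactly $K$ moves of $u_i$, no productive steps, and some number $t$ of non-productive steps. Consider
$$
\Phi=\ln\max\left\{\|x^k-u_i\|,\ \frac r{1+\lambda}\right\}.
$$
We have $\Phi\le\ln(3R)$ at the beginning of the cycle and $\Phi>\ln r$ at its end. A move of $u_i$ divides a distance larger than $r$ by $1+\lambda$, so it decreases $\Phi$ by exactly $\ln(1+\lambda)$. A non-productive step shifts the iterate by at most $\delta$, so it increases $\Phi$ by at most $(1+\lambda)\delta/r$. Nothing else changes $\Phi$. Therefore
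$$
\ln r<\ln(3R)-K\ln(1+\lambda)+t\,\frac{(1+\lambda)\delta}r,
$$
i.e. $t>T$.

4) It follows that for each $i$ there are at most $|I|+|J|/T+1$ cycles, each with at most $K$ moves of $u_i$. Counting the iterations of all three types, we get
$$
N\le|I|(1+mK)+|J|(1+mK/T)+mK .
$$
Together with \eqref{count} this contradicts \eqref{budget}.
\end{proof}

By Lemma \ref{lem:v}, under the conditions of the theorem
\begin{equation}\label{fbound}
f(\hat x)\le\max\{f(y):\|y-x_*\|\le\eps\}.
\end{equation}
So, as in \cite{SSGT}, the objective may have any level of smoothness. For Lipschitz $f$ we get $f(\hat x)-f(x_*)\le M_f\eps$. At a productive step $g_i(x^k)\le g_i(u_i)+\omega_{g_i}(r)$. Hence, with the anchors of Lemma \ref{lem:anchor}, the bounds \eqref{viol1} and \eqref{viol2} become, respectively,
\begin{equation}\label{gbound}
g_i(\hat x)\le2\omega_{g_i}(r)+K\omega_{g_i}(\lambda\delta),\qquad
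g_i(\hat x)\le M_i\big(2r+\delta P_\rho(K\lambda)\big).
\end{equation}
In the corollaries below $N$ is the least integer satisfying \eqref{budget}, and the calls spent on the anchors are included in the totals.

\begin{corollary}\label{cor:lip}
Let each $g_i$ be Lipschitz-continuous with an unknown constant $M_i$, and let $0<\eps\le R$. Choose
$$
\bar M_i=\infty,\quad\lambda=1,\quad r=\frac\eps4,\quad K=2\left\lceil\log_2\frac{12R}\eps\right\rceil,\quad\delta=\frac\eps{2K}.
$$
Then after $O\big(\frac{R^2}{\eps^2}K(K+m)\big)$ calls we have \eqref{fbound} and $g_i(\hat x)\le M_i\eps$ for all $i$.
\end{corollary}

\begin{proof}
We have $2r+K\delta=\eps$, so \eqref{gbound} gives the violations. Further, $\sigma\ge\frac12K\ln2$ and $T=K\sigma/4\ge K^2/12$. Hence the maximum in \eqref{budget} is at most $(4K^2+48mK)/\eps^2$. The anchors take at most $m\lceil16R^2/\eps^2\rceil$ calls.
\end{proof}

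With shorter moves, almost the whole budget in \eqref{budget} goes to non-productive steps. This gives the constant which turns out to be optimal.

\begin{corollary}\label{cor:sharp}
Let $m=1$, let $g$ be $M_g$-Lipschitz, and let $\rho\in[1,\infty]$ and $\bar M$ with $M_g\le\bar M\le\rho M_g$ be known. Put $L=\ln\frac R\eps$. As $L\to\infty$, a point satisfying \eqref{fbound} and $g(\hat x)\le M_g\eps$ can be found deterministically in
$$
\big(1+O(L^{-1/8})\big)\,\frac{R^2}{\eps^2}\,P_\rho(L)^2
$$
calls, with an absolute constant in $O(\cdot)$.
\end{corollary}

\begin{proof}
Write $P=P_\rho(L)$.

1) If $\rho<L^{3/4}$, use the threshold method with $h=\eps/\rho$ and $\tau=\bar Mh\le M_g\eps$, and return the best productive point. This takes $\lceil\rho^2R^2/\eps^2\rceil$ calls, and $P\ge\rho\,(1-e^{-L^{1/4}})$.

2) Let $\rho\ge L^{3/4}$, and let $L$ be large. Run Algorithm \ref{alg} with
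$$
\lambda=L^{-1/8},\quad r=\lambda\eps,\quad K=\left\lceil\frac{\ln(3R/r)+\lambda L}{\ln(1+\lambda)}\right\rceil,\quad\delta=\frac{(1-2\lambda)\eps}{P_\rho(K\lambda)} .
$$
Then $g(\hat x)\le M_g\eps$ by \eqref{gbound}. We have $L\le K\lambda\le(1+O(\lambda))L$. By concavity, $P\le P_\rho(K\lambda)\le(1+O(\lambda))P$, and therefore
$$
P/\eps\le1/\delta\le(1+O(\lambda))P/\eps .
$$
Next, $\sigma\ge\lambda L$ gives $T\ge\frac12\lambda^2LP$. Monotonicity in $\rho$ gives $P\ge L^{3/4}(1-e^{-L^{1/4}})\ge\frac12\lambda^{-6}$. Since $K=O(L/\lambda)=O(\lambda^{-9})$, we obtain $K/T=O(\lambda^3)$ and $K/P^2=O(\lambda^3)$. Thus $N=(1+O(\lambda))R^2P^2/\eps^2$. The anchor takes at most $\lceil R^2/r^2\rceil=O(\lambda^{10})R^2P^2/\eps^2$ calls.
\end{proof}

\section{The case of non-Lipschitz constraints}\label{sec:smooth}

For $\bar M_i=\infty$ Algorithm \ref{alg} uses only the signs and the normals of the constraints, so it can be applied whatever their moduli of continuity are. In this section $m=1$, $\bar M_1=\infty$ and $0<\eps\le R$. For comparison, if $\omega_g$ is known, the threshold method gives $g(\hat x)\le\omega_g(\eps)$ after $\lceil R^2/\eps^2\rceil$ calls.

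\begin{corollary}\label{cor:holder}
Let $\omega_g(t)\le Mt^\nu$ for all $t$, where $\nu\in(0,1]$ is known and $M$ is not. Then a point satisfying \eqref{fbound} and $g(\hat x)\le M\eps^\nu$ can be found in $O\big(\frac{R^2}{\eps^2}\ln^{2/\nu}\frac{3R}\eps\big)$ calls, with a constant depending only on $\nu$.
\end{corollary}

\begin{proof}
Take $\lambda=1$, $r=4^{-1/\nu}\eps$, $K=2\lceil\log_2(3R/r)\rceil$ and $\delta=(2K)^{-1/\nu}\eps\le r$. By \eqref{gbound}, $g(\hat x)\le M(2r^\nu+K\delta^\nu)=M\eps^\nu$. Since $T\ge\sigma/2\ge K/6$ and $1+K\le\eps^2/\delta^2$, the total number of calls is $O(R^2/\delta^2)$.
\end{proof}

\begin{corollary}\label{cor:mod}
Let $f$ be $M_f$-Lipschitz, and let a feasible point $a$ with $\|a-x^0\|\le R$ be given. For any integer $K\ge1$, without any information on $\omega_g$, a point $\hat u\in Q$ with
$$
f(\hat u)-f(x_*)\le M_f\eps,\qquad g(\hat u)\le K\omega_g(\eps)
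$$
can be found in $O\big(K(R/\eps)^{2+2/K}\big)$ calls.
\end{corollary}

\begin{proof}
Run Algorithm \ref{alg} with the anchor $a$, productive step-size $\eps/2$, and
$$
r=\eps/2,\qquad\lambda=(18R/\eps)^{1/K},\qquad\delta=\eps/\lambda .
$$
Then $\sigma\ge\ln3$ and $T\ge1/4$, so $N=O(K\lambda^2R^2/\eps^2)$. Let $\hat u$ be the auxiliary point at the productive step which gives $\hat x$. The bound for $g(\hat u)$ is \eqref{viol1}. The bound for $f(\hat u)$ follows from $f(\hat x)-f(x_*)\le M_f\eps/2$ and $\|\hat u-\hat x\|\le\eps/2$.
\end{proof}

\section{Lower oracle bounds and optimality of the methods}

Let us show that the estimates obtained for one constraint cannot be improved. By scaling, we take $R=1$ in the proofs. Let $E=\mathbb R\times\mathbb R^n$ be Euclidean, with points $x=(z,y)$. Let $Q$ be the unit ball, $x^0=0$ and
$$
f(z,y)=z .
$$
The method may know $f$ and the point $(1,0)$, which will be feasible in all our examples. It may call the oracle anywhere in $E$. The oracle may even reveal the germ of $g$ at $x$ (in particular, its Clarke subdifferential) and the set of all normals \eqref{normal}.

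We use the classical hard function of Nemirovski \cite{NY} in a randomized form (cf. \cite{WS,DG}). For completeness, the next lemma is proved in the Appendix.

\begin{lemma}\label{lem:hard}
Let $N\ge1$, $0<b\le1$ and $0<\delta<b/\sqrt N$. For large $n$ there is a random convex $1$-Lipschitz function $H$ on $\mathbb R^n$ with the following properties.

a) Always $H(0)<\delta$, and $H(y_*)\le-\delta$ for some $y_*$ with $\|y_*\|=b$.

b) For any randomized procedure which successively chooses $N$ points and learns the germ of $H$ at each of them, with probability at least $3/4$ the function $H$ is positive at all these points.
\end{lemma}

We will build from $H$ two constraints $g^A$ and $g^B$. Call them an \emph{indistinguishable pair} if the oracle answers at $(z,y)$ are determined by this point and the germ of $H$ at $y$, and are the same for both constraints when $H(y)>0$. Run a method with $N$ calls on both constraints, using the same random bits. By Lemma \ref{lem:hard}, the outputs coincide with probability at least $3/4$. If, for every realization of $H$, no point is acceptable for both problems, the two success probabilities sum to at most $5/4$ on average over $H$. Then the method cannot succeed with probability $2/3$ on every problem.

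One observation helps to check the normals. If $g$ is strictly decreasing in $z$ near $x$, then $x$ lies in the closure of the open convex set $S=\{g<g(x)\}$. Every segment from $x$ to a point of $S$ lies in $S$, apart from $x$ itself. So \eqref{normal} need only be checked near $x$, and the set of normals is determined by the germ of $g$.

\begin{theorem}\label{th:low}
Let $\rho\in[1,\infty]$, $0<\eps<R/2$ and $\ell=\ln\frac R{2\eps}$. Then
$$
N_\rho(\eps)\ge\left(1-\frac1{\ell^2}\right)\frac{R^2}{\eps^2}\,P_\rho(\ell)^2 .
$$
\end{theorem}

\begin{proof}
Since $N_\infty\ge N_\rho$ and $P_\rho\to P_\infty$ as $\rho\to\infty$, it suffices to consider finite $\rho$. Put $q=e^{-\ell/\rho}=(2\eps)^{1/\rho}$ and $P=P_\rho(\ell)=\rho(1-q)$. The integral formula for $P$ gives $q\le P/\ell$. So it is enough to rule out every $N$ with $1\le N<(P^2-q^2)/\eps^2$. For such $N$ choose $\delta\in(0,1/\sqrt N)$ with
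\begin{equation}\label{delta}
\delta^2P^2>\eps^2+\delta^2q^2,
\end{equation}
and take $H$ from Lemma \ref{lem:hard} with $b=1$.

1) We first construct a function of two variables through its level lines. Let $\bar t=\delta P<\rho\delta$ and
$$
\kappa(t)=2\delta\left(1-\frac t{\rho\delta}\right)^{1-\rho}\quad(0\le t\le\bar t),\qquad
\bar\kappa=\kappa(\bar t)=2\delta q^{1-\rho}=\frac{\delta q}\eps .
$$
The function $\kappa$ is positive and non-decreasing, and
\begin{equation}\label{ode}
\kappa'(t)=\frac{1-1/\rho}{\delta-t/\rho}\,\kappa(t).
\end{equation}
For $z\in\mathbb R$ put
$$
\psi(t,z)=\frac t\rho+\min\{\kappa(t)z,\ \bar\kappa z\}\qquad(0\le t\le\bar t),
$$
and extend it by $\psi(0,z)+t$ for $t<0$ and by $\psi(\bar t,z)+t-\bar t$ for $t>\bar t$. In the variable $z$ the function $\psi$ is concave, strictly increasing and $\bar\kappa$-Lipschitz. Further, $\partial_t\psi=1$ for $t\notin[0,\bar t]$, and $\partial_t\psi=1/\rho+\kappa'(t)z_+$ for $t\in(0,\bar t)$. If $t\in(0,\bar t)$ and $\psi(t,z)\ge\delta$, then $\kappa(t)z\ge\delta-t/\rho>0$, so $\kappa'(t)z_+\ge1-1/\rho$ by \eqref{ode}. Thus, for $t\ne0,\bar t$,
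\begin{equation}\label{speed}
\partial_t\psi\ge1/\rho\ \text{ everywhere},\qquad\partial_t\psi\ge1\ \text{ where }\psi\ge\delta .
\end{equation}
Define $G(z,s)$ as the unique root $t$ of the equation $\psi(t,z)=s$. It is increasing in $s$ and strictly decreasing in $z$. Direct substitution gives
\begin{equation}\label{values}
G(0,0)=0,\qquad G(1,2\delta)=0,\qquad G(\eps,\delta)=\bar t .
\end{equation}

2) Let $C=\sqrt{1+\bar\kappa^2}$, and suppose that $t=G(z,s)<t'=G(z',s')$. Then
$$
\psi(t',z)-\psi(t,z)\le|s'-s|+\bar\kappa|z'-z|\le C\,\|(z',s')-(z,s)\| .
$$
By \eqref{speed}, the left side is at least $(t'-t)/\rho$, and it is at least $t'-t$ if $s\ge\delta$. So $G$ is $\rho C$-Lipschitz on the plane and $C$-Lipschitz on the half-plane $s\ge\delta$. Put
$$
g^A(z,y)=\frac1C\,G\big(z,\delta+H(y)_+\big),\qquad g^B(z,y)=\frac1C\,G\big(z,\delta+H(y)\big).
$$
Then $g^A$ is $1$-Lipschitz and $g^B$ is $\rho$-Lipschitz. The set $\{g^B\le t\}=\{\delta+H(y)\le\psi(Ct,z)\}$ is convex, because $H$ is convex and $\psi$ is concave in $z$. The same holds for $g^A$. Both functionals are strictly decreasing in $z$, and they coincide on the open set $\{H(y)>0\}$. Hence they are quasi-convex and form an indistinguishable pair.

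3) By \eqref{values} and Lemma \ref{lem:hard}, the point $(1,0)$ is feasible for both constraints, so both problems have solutions in the unit ball. The point $(0,y_*)$ is feasible for $g^B$. Therefore a point $\hat x=(\hat z,\hat y)$ satisfying \eqref{goal} for $g^B$ with $M_f=1$ has $\hat z\le\eps$. But then, by \eqref{values} and \eqref{delta},
$$
g^A(\hat x)\ge\frac{G(\eps,\delta)}C=\frac{\eps\,\delta P}{\sqrt{\eps^2+\delta^2q^2}}>\eps .
$$
So $\hat x$ violates \eqref{goal} for $g^A$ with $M_g=1$. No point is acceptable for both problems, and $N$ calls do not suffice.
\end{proof}

By concavity, $P_\rho(L-\ln2)\ge(1-\frac{\ln2}L)P_\rho(L)$. Combining Theorem \ref{th:low} with Corollary \ref{cor:sharp}, we arrive at the main result.

\begin{theorem}\label{th:main}
As $L=\ln\frac R\eps\to\infty$, uniformly in $\rho\in[1,\infty]$,
$$
N_\rho(\eps)=\big(1+O(L^{-1/8})\big)\,\frac{R^2}{\eps^2}\,P_\rho(L)^2 .
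$$
In particular, $N_\infty(\eps)=(1+o(1))\frac{R^2}{\eps^2}\ln^2\frac R\eps$.
\end{theorem}

\begin{remark}
The method of \cite{SSGT}, run with an upper bound in place of $M_g$, takes $\lceil\rho^2R^2/\eps^2\rceil$ steps. By Theorem \ref{th:main}, this number is asymptotically optimal exactly when $\rho=o(L)$. When $\rho/L\to\infty$, knowing $M_g$ up to the factor $\rho$ is asymptotically no better than knowing nothing about it.
\end{remark}

It remains to match Corollaries \ref{cor:holder} and \ref{cor:mod}. Here the logarithm of a ratio serves as the hard constraint.

\begin{theorem}\label{th:lowmod}
Let $0<\eps<R/6$ and $\ell=\ln\frac R{6\eps}$. Suppose that in every dimension a randomized method, given a feasible point within distance $R$ of $x^0$, makes at most $N\ge1$ calls and with probability at least $2/3$ returns a point $\hat x$ which satisfies $f(\hat x)-f(x_*)\le M_f\eps$ together with one of the following guarantees.

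a) If the guarantee is $g(\hat x)\le M\eps^\nu$ for all $M$ and all quasi-convex $g$ with $\omega_g(t)\le Mt^\nu$, where $\nu\in(0,1]$, then
$$
N\ge\frac{R^2}{4\eps^2}\,(\nu\ell-1)_+^{2/\nu}.
$$

b) If the guarantee is $g(\hat x)\le K\omega_g(\eps)$ for all Lipschitz-continuous quasi-convex $g$, then
$$
N\ge\frac{R^2}{4\eps^2}\left(\frac12\Big(\frac R{6\eps}\Big)^{1/K}-1\right)_+^2 .
$$
\end{theorem}

\begin{proof}
1) Take $H$ from Lemma \ref{lem:hard} with $b=3/4$ and $\delta=1/(2\sqrt N)$. For $s>0$ put
$$
G(z,s)=\ln\left(1+\frac1{2\eps}\right)-\ln\left(1+\frac{\delta z_+}{\eps s}\right),
$$
$$
g^A=G\big(z,\max\{\delta+H(y),\,\delta\}\big),\qquad g^B=G\big(z,\max\{\delta+H(y),\,2\eps\delta\}\big).
$$
A sublevel set of $G$ is either the whole half-plane $s>0$ or a set $\{0<s\le cz\}$ with $c>0$. So both constraints are quasi-convex. They coincide where $H(y)>0$, and for $z>0$ they are strictly decreasing in $z$. At a point with $z\le0$ the strict sublevel set of either constraint is $\{z>0\}$, whatever $H$ is. Hence they form an indistinguishable pair.

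2) On the half-plane $s\ge s_0>0$, a change of $z$ by at most $t$ changes $G$ by at most $\ln(1+\frac{\delta t}{\eps s_0})$. Since $0\le\partial_sG\le1/s$, a change of $s$ by at most $t$ changes $G$ by at most $\ln(1+t/s_0)$. As $\ln(1+\xi)\le\xi^\nu/\nu$ for $\xi\ge0$, both constraints satisfy the H\"older condition with every $\nu\in(0,1]$. For $g^A$ we have $s_0=\delta$, so
\begin{equation}\label{modA}
\omega_{g^A}(t)\le\ln\Big(1+\frac t\eps\Big)+\ln\Big(1+\frac t\delta\Big)\le\frac{\eps^{-\nu}+\delta^{-\nu}}\nu\,t^\nu .
\end{equation}

3) The point $(1,0)$ is feasible for both constraints, and $(\eps,y_*)\in Q$ is feasible for $g^B$. So a point acceptable for $g^B$ has $\hat z\le2\eps$, and then
$$
g^A(\hat x)\ge\ln\left(1+\frac1{2\eps}\right)-\ln3>\ell .
$$
For some realization of $H$ there must be a point acceptable for both problems. By \eqref{modA}, this gives $\nu\ell<1+(\eps/\delta)^\nu$ in case a), and $\ell<K\ln\big(2(1+\eps/\delta)\big)$ in case b). It remains to substitute $\eps/\delta=2\eps\sqrt N$.
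\end{proof}

\section{Conclusion}

The Lipschitz constant in the quasi-convex switching rule of \cite{SSGT} can be removed, and the cost of removing it has been found. With $N$ oracle calls, the best $\eps$ that can be guaranteed in \eqref{goal} is $(1+o(1))R/\sqrt N$ when $M_g$ is known, and
$$
(1+o(1))\,\frac{R\ln N}{2\sqrt N}
$$
when it is not. The loss occurs with an exact oracle and a linear objective. It does not occur for a convex constraint, or for an unknown Lipschitz constant of a quasi-convex objective. If the whole modulus of continuity of the constraint is unknown, the loss becomes polynomial: given a feasible point, the guarantee $g(\hat x)\le\omega_g(\eps)$ takes $\Theta(R^4/\eps^4)$ calls.

These results concern methods whose number of steps is fixed in advance, as in \cite{SSGT}. If an absolute tolerance for $g$ is prescribed and the running time may grow with $M_g$, the tolerance itself can serve as a threshold. The upper bounds hold for every norm and prox-function, while the lower bounds are proved for the Euclidean norm in large dimension. We do not know whether the dependence on $m$ in Corollary \ref{cor:lip} is optimal.

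\section{Appendix: Proof of Lemma \ref{lem:hard}}

\begin{proof}
Choose $\gamma>0$ with $N\gamma<\min\{\delta,\ b/\sqrt N-\delta\}$, and let $n\ge N+400N^2/\gamma^2$. Note that $N\gamma<\delta<1$. Let $e_1,\dots,e_N$ be a uniformly random orthonormal system in $\mathbb R^n$. For $k=1,\dots,N$ put
$$
H_k(y)=\max\Big\{\|y\|-2,\ \max_{i\le k}\big(\langle e_i,y\rangle+(N+1-i)\gamma\big)\Big\},\qquad H=H_N .
$$

1) We have $H(0)=N\gamma<\delta$. The point $y_*=-\frac b{\sqrt N}\sum_ie_i$ has norm $b$, and $H(y_*)\le\max\{-1,\ N\gamma-b/\sqrt N\}\le-\delta$. This proves a).

2) Fix the random bits of the procedure. Consider the auxiliary run in which the $k$-th point $y^k$ is answered with the germ of $H_k$. In this run $y^k$ depends only on $e_1,\dots,e_{k-1}$. Given these vectors, each $e_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $\langle e_i,y^k\rangle^2$ is at most $\|y^k\|^2/(n-N)$. By Chebyshev's inequality and the union bound, with probability at least $1-\frac{100N^2}{\gamma^2(n-N)}\ge\frac34$,
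\begin{equation}\label{event}
|\langle e_i,y^k\rangle|\le\frac\gamma{10}\|y^k\|\qquad\text{for all }1\le k\le i\le N .
\end{equation}

3) Assume \eqref{event}. If $\|y^k\|\le4$, the $k$-th affine piece at $y^k$ is at least $(N-k+0.6)\gamma>0$, while every piece with $i>k$ is at most $(N-k+0.4)\gamma$. If $\|y^k\|>4$, every piece with $i>k$ is less than $\|y^k\|/10+1$, which is less than the positive number $\|y^k\|-2$. In both cases $H(y^k)>0$ and $H=H_k$ in a neighborhood of $y^k$. By induction on $k$, the true run coincides with the auxiliary one. This proves b).
\end{proof}

\end{document}
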